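# Recovery and Feature Merging in Over-Realized Sparse Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse dictionaries are trained without knowing how many features generated the data, yet recovery guarantees for the $\ell_1$ objective assume exactly the right number of atoms. We determine what global minimizers of this objective learn when they have more. For signals that mix on average $k$ out of $p$ independent, incoherent features, the largest width at which minimizers recover the features is of order $p^2/k$. This threshold is the first step of a staircase. At widths between $k(p/k)^r$ and $k(p/k)^{r+1}$, up to constant factors at both ends, almost all of the code is carried by atoms that merge exactly $r$ features with equal weights. The results allow overcomplete features and sparsity proportional to the dimension, and they persist with finitely many, adversarially perturbed samples. The proof extends the encoder gap from the robustness analysis of sparse coding to dictionaries with no restricted isometry property.

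## 1 Introduction

Learning a sparse dictionary is a standard way to look for the building blocks of a data set. Olshausen and Field (1997) used it on natural images, and sparse autoencoders now apply it to the activations of language models (Bricken et al., 2023). In both cases the learned atoms are read as features of the data. The number of features is unknown, so the width of the dictionary is chosen by the practitioner, and a larger width never increases the optimal loss.

Experiments give conflicting advice about this choice. Sulam, You and Zhu (2022) found that an *over-realized* dictionary, one with more atoms than there are features, can improve recovery. Anders et al. (2024) and Leask et al. (2025) found that sparse autoencoders learn atoms that combine several features, and the latter observed this increasingly in wider dictionaries. Identifiability theory for the $\ell_1$ objective does not decide the matter, because it fixes the width at the true value. The following question has remained open: *how wide can a dictionary be before the minimizers of the objective stop recovering the features, and what do they learn after that?*

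We answer this question for the standard model of independent sparse coefficients. Our starting point is the *encoder gap* of Mehta and Gray (2013), which Sulam, Muthukumar and Arora (2020) turned into a robustness certificate. Their observation is that the support of a sparse code need not be identified. It suffices that all atoms, apart from a limited number of exceptions, are clearly less correlated with the residual than the activation threshold. We use the gap to certify which atoms of an arbitrary dictionary can be in use. The number of exceptions grows with the width, and counting them locates the thresholds.

We make two contributions. The first describes the optimal risk, the atoms and the codes of all near-minimizers, on each of a sequence of width intervals. On the $r$-th interval, the atoms in use are sums of exactly $r$ features. The second is the resulting threshold for recovery. Below a small multiple of $p^2/k$ atoms, pruning any near-minimizer by usage returns almost all the features. Above a large multiple, a constant share of the code lies on atoms that are far from every feature.

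## 2 Preliminaries and Background

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathcal D_n$ for the set of $d\times n$ matrices with unit columns. Signals are generated as
$$x=Az,\qquad A\in\mathcal D_p .$$
The columns $A_j$ are the *features*. The coordinates of $z$ are i.i.d. Each is zero with probability $1-\rho$ and is otherwise a copy of a nonzero variable $\zeta$ with $\mathbb E\zeta^4<\infty$. The law of $\zeta$ is fixed and need not be symmetric. We denote the support of $z$ by $S$ and its expected size by $k=\rho p$.

**Over-Realized Learning.** The learner chooses $D\in\mathcal D_n$ with $n\ge p$. Its columns $D_l$ are the *atoms*. For a fixed $\lambda\ge0$, the loss of a code $w$ is the Lasso objective divided by $\lambda$,
$$\ell_D(x,w)=\frac1{2\lambda}\|x-Dw\|^2+\|w\|_1 .$$
For $\lambda=0$, the first term stands for the constraint $Dw=x$. The encoder $\varphi_D(x)$ is a measurable choice of minimizer, and we set
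$$R(D)=\mathbb E\min_w\ell_D(x,w),\qquad R_n^*=\inf_{D\in\mathcal D_n}R(D).$$
A pair $(D,w)$, where $w$ is any measurable function of $z$, is *$\delta$-optimal* if $\mathbb E\,\ell_D(x,w)\le R_n^*+\delta k$. This includes every global minimizer with its encoder. The *usage* of atom $l$ is $\mathbb E|w_l|$.

**Main Assumptions.** Fix $\kappa\in(0,1]$ and let $\mu=\max_{i\ne j}|\langle A_i,A_j\rangle|$. We call the model *$\delta$-regular* if
$$k\ge1,\qquad \rho\le\delta,\qquad \mu\le\delta,\qquad \rho\|A\|^2\le\rho^{\kappa}. \tag{1}$$
The constant $\delta$ will never depend on $d,p,k$ or $n$. No assumption is made on the learned dictionary.

**Frames of bounded redundancy.** A tight frame with $p=Cd$ has $\|A\|^2=C$. If its coherence is small, then (1) holds with $\kappa=1/2$ for every small constant $\rho$. The sparsity is then proportional to $d$.

**Random features.** Draw $p=d^a$ features uniformly from the sphere and let $k=d^b$, where $0<b<1\le a$. With high probability $\|A\|^2=O(p/d)$ and $\mu\to0$. For large $d$, (1) holds with any $\kappa<(1-b)/(a-b)$.

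**The Encoder Gap.** For any $\theta\in\mathbb R^d$, completing the square gives
$$\ell_D(x,w)=\langle\theta,x\rangle-\frac\lambda2\|\theta\|^2+\frac{\|x-Dw-\lambda\theta\|^2}{2\lambda}+\sum_l\big(|w_l|-w_l\langle D_l,\theta\rangle\big). \tag{2}$$
For $\lambda=0$, this holds for feasible $w$ with the third term omitted. We call $1-|\langle D_l,\theta\rangle|$ the gap of atom $l$ at $\theta$. By (2), a code pays at least the gap for each unit of weight that it puts on the atom. When $\lambda\theta$ is the Lasso residual, the $(s+1)$-th smallest gap, multiplied by $\lambda$, is the encoder gap $\tau_s$ of Sulam, Muthukumar and Arora (2020).

## 3 Prior Work

Gribonval and Schnass (2010), Geng, Wang and Wright (2011), and Gribonval, Jenatton and Bach (2015) show that $\ell_1$ objectives have a local minimum at or near $A$. For square dictionaries, Wang, Wu and Yu (2020) give conditions under which $A$ is the only sharp local minimum. Sun and Huang (2025) obtain global identifiability for a different criterion that includes a volume term. All of these take $n=p$. Bach, Mairal and Ponce (2008) study the opposite limit of unbounded width, where the problem becomes convex.

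The closest work is that of Sulam, You and Zhu (2022). They bound the recovery error of an over-realized dictionary in terms of an $\ell_0$-constrained reconstruction risk, and they propose pruning by usage. Chidambaram et al. (2023) show that noise can make a wide $\ell_0$-constrained objective fail. Neither identifies a critical width for the $\ell_1$ objective. Among recent analyses of sparse autoencoders, Dorrell (2026) derives properties of dictionaries from optimality, Dalili and Mahdavi (2026) study the splitting of multidimensional features, and Peng, Kleinberg and Garg (2026) give recovery conditions for undersized dictionaries. Plascencia (2026) explores recovery and merging experimentally for nested features. It was known that a sparsity penalty rewards composite atoms. To our knowledge, the threshold, the later steps and the matching lower bounds over all dictionaries are new.

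Sulam, Muthukumar and Arora (2020) control the $s$ exceptional atoms through a restricted isometry property of $D$. That is unavailable here, since a wide dictionary may contain near-duplicates and sums of its own atoms. We remove the exceptions by conditioning on them. This uses the rounding of correlations from the partial coloring method (Beck, 1981; Spencer, 1985). It also uses an information argument related to pinning (Montanari, 2008; Raghavendra and Tan, 2012) and to density-restoring partitions (Göös, Pitassi and Watson, 2017).

## 4 Structure of the Minimizers

Fix an integer $r\ge1$. Let $\mathcal V_r$ be the set of vectors in $\mathbb R^p$ with exactly $r$ nonzero entries, each equal to $\pm1/\sqrt r$. For $v\in\mathcal V_r$, we call $Av$ a *merge of order $r$*. Merges of order one are the signed features.

Given $D$ and $\varepsilon<1/(2\sqrt r)$, let $\mathcal M$ be the set of indices $l$ such that $\|D_l-Av_l\|\le\varepsilon$ for some $v_l\in\mathcal V_r$. The pattern $v_l$ is unique when $\mu\le1/(4r)$, because distinct merges are then at least $1/\sqrt r$ apart. Define
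$$y_r(u)=\operatorname{sign}(u)\Big(|u|-\frac\lambda{\sqrt r}\Big)_+,\qquad g_r(u)=\operatorname{sign}(u)\min\Big\{\frac{|u|}\lambda,\frac1{\sqrt r}\Big\},$$
$$V_r=\mathbb E\Big[\frac{|y_r(\zeta)|}{\sqrt r}+\frac\lambda2g_r(\zeta)^2\Big].$$
For $\lambda=0$ we take $g_r(u)=\operatorname{sign}(u)/\sqrt r$. Both functions act on vectors coordinatewise.

**Theorem 4.1.** *Let $r\ge1$ and $0<\varepsilon<1/(2\sqrt r)$. There is $\delta>0$, depending only on $r,\varepsilon,\lambda,\kappa$ and the law of $\zeta$, such that the following holds in every $\delta$-regular model. Suppose that*
$$p\le n\le\delta k\rho^{-2}\quad(r=1),\qquad\text{or}\qquad \delta^{-1}k\rho^{-r}\le n\le\delta k\rho^{-(r+1)},\ \ k\ge\delta^{-1}\quad(r\ge2).$$
*Then:*

*(a) The optimal risk satisfies $|R_n^*-kV_r|\le\varepsilon k$.*

*(b) Every $\delta$-optimal pair satisfies $\ \mathbb E\sum_{l\notin\mathcal M}|w_l|\le\varepsilon k$.*

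*(c) Every $\delta$-optimal pair satisfies $\ \mathbb E\big\|\sum_{l\in\mathcal M}w_lv_l-y_r(z)\big\|_1\le\varepsilon k$.*

By (c), the total usage is of order $k$ whenever $y_r(\zeta)$ is not identically zero. Part (b) therefore says that almost all usage falls on merges of order exactly $r$. For $r\ge2$, atoms close to single features receive almost none, even though the features are independent. Part (c) says that unpacking the merges gives the soft-thresholded true coefficients, sample by sample.

The intervals have a simple interpretation. A given set of $r$ features is active with probability $\rho^r$, and the average usage of an atom is of order $k/n$. Minimizers merge as many features as they can while the first quantity stays above the second. If $\zeta>0$, the theorem also holds with codes constrained to be nonnegative, because the codes in our upper bound are nonnegative.

The main work is the lower bound, which must hold for every $D$. We would like to use (2) with $\theta=Ag_r(z)$. An atom is strongly correlated with only a bounded number of features, and more than $r$ of them are active with probability $O(\rho^{r+1})$. This leads to a positive gap for all atoms that are not merges of order $r$, with $s=O(n\rho^{r+1})$ exceptions in expectation. The next lemma removes all the exceptions by a small change of $\theta$, provided $s$ is small compared with $k$.

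**Lemma 4.2 (Encoder gap without exceptions).** *For $r\ge1$ and $\gamma\in(0,1)$ there is $\delta=\delta(r,\gamma,\kappa)>0$ with the following property. Let the model be $\delta$-regular, let $n\le\delta k\rho^{-(r+1)}$, and let $D\in\mathcal D_n$. Let $\xi_j=\psi(z_j)$, where $|\psi|\le1$ and $\psi(0)=0$. Then there is a random vector $\theta$ with $\mathbb E\|\theta-A\xi\|^2\le\gamma k$ such that, almost surely, every atom $l$ has a set $J_l\subseteq S$ with $|J_l|\le r$ and*
$$\Big|\langle D_l,\theta\rangle-\sum_{j\in J_l}\langle D_l,A_j\rangle\xi_j\Big|\le\gamma .$$

To prove it, we record the exceptions in a short message and subtract a conditional mean from $A\xi$. The following lemma shows that a short message gives away few active features.

**Lemma 4.3 (Conditioning on a short message).** *Let the model be $\delta$-regular with $\delta\le e^{-4/\kappa}$, and let $n\le\delta k\rho^{-(r+1)}$. Let $\Phi\in\mathbb Z^N$, with $N\le3n$, have any joint distribution with $z$. There are a $\sigma$-field $\mathcal G$ and a random set $Q\subseteq[p]$ such that $\Phi$, $Q$ and $z_Q$ are $\mathcal G$-measurable, and*
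$$\Pr(z_j\ne0\mid\mathcal G)\le\rho^{1-\kappa/2}\ \text{ for }j\notin Q,\qquad \mathbb E|Q\cap S|\le\frac4\kappa\big((r+1)\mathbb E\|\Phi\|_1+12\delta k\big).$$

Theorem 4.1 and both lemmas are proved in Appendix B.

## 5 Recovery Threshold

We now turn to recovery of the features. Assume that $\bar y=\mathbb E(|\zeta|-\lambda)_+>0$, and measure distances up to sign, by $\min_\pm\|u\pm u'\|$.

A wide dictionary is useful only if the features can be picked out of it, so we prune by usage. Call an atom *popular* if the atoms within distance $2\varepsilon$ of it have total usage at least $\rho\bar y/2$. Keep a maximal set of popular atoms whose pairwise distances exceed $6\varepsilon$.

**Theorem 5.1 (The critical width is of order $p^2/k$).** *In both parts the model is $\delta$-regular, and the constants may depend on $\lambda,\kappa$ and the law of $\zeta$.*

*(a) For every $\varepsilon\in(0,1/2)$ there is $\delta>0$ such that, if $p\le n\le\delta p^2/k$, pruning any $\delta$-optimal pair keeps at most $(1+2\varepsilon/\bar y)p$ atoms. All but $2\varepsilon p/\bar y$ features lie within $7\varepsilon$ of a kept atom.*

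*(b) For every integer $r\ge3$ there are $c,\delta>0$ such that, if $k\ge\delta^{-1}$ and $\delta^{-1}p^2/k\le n\le k\rho^{-r}$, every $\delta$-optimal pair has usage at least $ck$ on atoms at distance more than $c$ from all features.*

Part (b) includes the transition widths that lie between the higher intervals of Theorem 4.1.

Since these results apply to all near-minimizers, a covering argument transfers them to empirical risk minimization, as in Vainsencher, Mannor and Bruckstein (2011).

**Proposition 5.2 (Finite samples and adversarial perturbations).** *Let $\lambda>0$ and $\beta\in(0,1)$, and assume (1). There is $C$, depending only on $\beta,\lambda$ and the law of $\zeta$, such that the following holds. Draw $m\ge Cdn\log(2k)$ independent signals, let an adversary move each by at most $\nu\le\sqrt k/C$, and let $\widehat D\in\mathcal D_n$ minimize the empirical loss. With probability at least $1-\beta$, the pair $(\widehat D,\varphi_{\widehat D}(x+\Delta))$ is $\beta$-optimal for every measurable test perturbation $\Delta=\Delta(z)$ with $\|\Delta\|\le\nu$.*

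With $\beta\le\delta$, Theorems 4.1 and 5.1 therefore hold for the trained dictionary, under perturbations whose norm is a constant fraction of the typical signal norm. The proofs are in Appendix C.

## 6 Examples

We illustrate the results analytically. Take the random features of Section 2, with $p=d^a$, $k=d^b$ and $n=d^c$ for some $c>a$. If $(c-b)/(a-b)$ is not an integer, then as $d\to\infty$ the minimizers use merges of order
$$r=\Big\lfloor\frac{c-b}{a-b}\Big\rfloor .$$
For $p=d^{3/2}$, $k=d^{1/2}$, binary coefficients $\zeta\equiv1$ and $\lambda<1$, the limits are as follows. The last column comes from equation (6) in the appendix.

| Width exponent | Features per used atom | Cosine to nearest feature | $R_n^*/k$ | Squared reconstruction error $/k$ |
|---|---|---|---|---|
| $3/2<c<5/2$ | 1 | $1$ | $1-\lambda/2$ | $\lambda^2$ |
| $5/2<c<7/2$ | 2 | $1/\sqrt2$ | $1/\sqrt2-\lambda/4$ | $\lambda^2/2$ |
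| $7/2<c<9/2$ | 3 | $1/\sqrt3$ | $1/\sqrt3-\lambda/6$ | $\lambda^2/3$ |

The population loss improves at exactly the widths where single features are lost. In this model, choosing the width by validation loss therefore selects merged atoms whenever they are affordable.

## 7 Conclusion

The $\ell_1$ objective tolerates over-realization by a factor of order $p/k$. Beyond that, each further factor of $p/k$ adds one feature to the atoms in use.

The guarantees are approximate: they permit an arbitrarily small error and an arbitrarily small fraction of missed features. They describe near-minimizers, and do not show that a given algorithm or a shallow encoder reaches one. We have not determined the optimal value at the transition widths, or the behavior when $r$ grows with the dimension. Correlated features and widely varying feature frequencies are natural next cases.

## Broader Impact

Learned dictionaries are increasingly used to audit neural networks. Our results show that, even with independent features and unlimited data, a lower loss can come with atoms that are less faithful to those features.

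---

# Supplementary Material

Throughout, $\alpha=\rho^\kappa$, $L=\log(1/\rho)$ and $G=A^TA-I$. The matrix $G$ has zero diagonal, spectral norm at most $\|A\|^2$, and columns of norm at most $\|A\|$.

Constants in $O(\cdot)$ depend only on $r,\lambda,\kappa$ and the law of $\zeta$. The symbol $o(1)$ denotes a quantity that tends to zero with $\delta$ when these parameters and the auxiliary constants are fixed. The convergence is uniform over all models, dictionaries and codes satisfying the hypotheses. We write $o(k)$ for $k\cdot o(1)$.

## A Elementary Estimates

**Lemma A.1.** *Assume (1). Let $\xi_j$ and $\xi_j'$ be functions of $z_j$ that vanish at zero.*

1. *If $v$ has at most $s$ nonzero entries, then $\big|\|Av\|^2-\|v\|^2\big|\le s\mu\|v\|^2$. If $\|u\|=1$ and $\mu\le\tau^2/2$, at most $2/\tau^2$ features satisfy $|\langle u,A_j\rangle|>\tau$.*
2. *If $\mathbb E\xi_j^2\le C\rho$ and $\mathbb E\xi_j'^2\le C\rho$ for all $j$, then $\big|\mathbb E\langle A\xi,A\xi'\rangle-\mathbb E\langle\xi,\xi'\rangle\big|\le C\alpha k$.*
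3. *If $|\xi_j|\le1$ for all $j$, then $\mathbb E\sum_{j\in S}\langle A_j,A\xi\rangle^2\le6k$.*
4. *The variable $N_S=\|G_{S\times S}\|_{\infty\to1}$ satisfies $\mathbb EN_S=O(\sqrt\alpha\,k)$.*
5. *$\mathbb E\|x\|^4=O(k^2)$.*

*Proof.* (1) The first claim is Gershgorin's theorem. For $I=\{j:|\langle u,A_j\rangle|>\tau\}$, it gives $\tau^2|I|\le\|A_I^Tu\|^2\le1+\mu|I|$, and the second claim follows.

(2) By independence, the difference equals $\langle\mathbb E\xi,G\,\mathbb E\xi'\rangle$. Cauchy–Schwarz gives $|\mathbb E\xi_j|,|\mathbb E\xi'_j|\le\sqrt C\rho$. The difference is therefore at most $Cp\rho^2\|A\|^2\le C\alpha k$ in absolute value.

(3) We have $\langle A_j,A\xi\rangle=\xi_j+(G\xi)_j$, and $(G\xi)_j$ is independent of $z_j$. Also $\mathbb E\|G\xi\|^2\le\rho\|G\|_F^2+\|G\,\mathbb E\xi\|^2\le p(\alpha+\alpha^2)$. The sum is thus at most $2k+2\rho p(\alpha+\alpha^2)\le6k$.

(4) Rudelson and Vershynin (2007, Theorem 1.5) prove the following. If $G$ is symmetric with zero diagonal and $S$ contains each index independently with probability $\rho$, then
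$$\mathbb E\|G_{S\times S}\|_{\infty\to1}\le C\Big(\rho^2\|G\|_{\infty\to1}+\rho^{3/2}\sum_j\|G_j\|\Big)$$
for an absolute constant $C$. They state it for the cut norm, which is equivalent to this norm within a factor of four. Here the right side is at most $C(\rho^2p\|A\|^2+\rho^{3/2}p\|A\|)\le2C\sqrt\alpha\,k$.

(5) First, $\|A\,\mathbb Ez\|^2=O(\alpha k)$. For $z^\circ=z-\mathbb Ez$, expanding the fourth power and using $|\langle A_i,A_j\rangle|\le1$ gives $\mathbb E\|Az^\circ\|^4\le\sum_j\mathbb E(z_j^\circ)^4+3(\mathbb E\|z^\circ\|^2)^2=O(k^2)$. ∎

## B Structure of the Minimizers

*Proof of Theorem 4.1.* Write $y=y_r(z)$ and $g=g_r(z)$. Then $z=y+\lambda g$ and $g_jy_j=|y_j|/\sqrt r$, so
$$\mathbb E\Big[\langle g,z\rangle-\frac\lambda2\|g\|^2\Big]=\mathbb E\Big[\frac{\|y\|_1}{\sqrt r}+\frac\lambda2\|g\|^2\Big]=kV_r. \tag{3}$$

**Step 1: upper bound on the risk.** This step does not use the upper limit on $n$. We construct a dictionary with at most $n$ atoms, and a code, such that
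$$Dw=Ay,\qquad \mathbb E\|w\|_1\le\mathbb E\|y\|_1/\sqrt r+o(k).$$
Unused columns are filled arbitrarily. The residual is $\lambda Ag$, so (3) and Lemma A.1(2) then give
$$R_n^*\le kV_r+o(k). \tag{4}$$

For $r=1$, take $D=A$ and $w=y$.

For $r\ge2$, put $M=\delta^{-1/r}/8$, so that $r\le M\le k$ for small $\delta$. Partition $[p]$ into blocks with sizes between $\lceil M/\rho\rceil$ and $2\lceil M/\rho\rceil$. Use the atom $Av/\|Av\|$ for every $v\in\mathcal V_r$ supported in a single block. The number of atoms is at most
$$2^rp(4M/\rho)^{r-1}\le(8M)^rk\rho^{-r}\le n .$$
On a block $I$, the vectors $\sqrt r\,v$ are the vertices of the polytope $\{u:\|u\|_\infty\le1,\ \|u\|_1\le r\}$. Hence $y_I$ is a nonnegative combination of the patterns $v$, with total weight
$$\max\{\|y_I\|_1/\sqrt r,\ \sqrt r\|y_I\|_\infty\}.$$
Moreover,
$$\mathbb E\|y_I\|_\infty\le(\rho|I|\,\mathbb E\zeta^2)^{1/2}\le\rho|I|\,(\mathbb E\zeta^2/M)^{1/2},$$
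and these terms sum to $o(k)$ over the blocks. Normalizing the atoms multiplies the weights by at most $\sqrt{1+r\mu}$. This proves (4).

**Step 2: lower bound on the risk.** Take any pair with $\mathbb E\,\ell_D(x,w)\le k(V_r+1)$, so that $\mathbb E\|w\|_1=O(k)$. Apply Lemma 4.2 to $\xi=g$, where we may take $\gamma=o(1)$. By Cauchy–Schwarz, Lemma A.1(2) and (3),
$$\mathbb E\Big[\langle\theta,x\rangle-\frac\lambda2\|\theta\|^2\Big]=kV_r+o(k).$$

Let $b_l\in\mathbb R^p$ equal $\operatorname{sign}(w_l)\,g$ on $J_l$ and zero elsewhere. It has at most $r$ nonzero entries, each at most $1/\sqrt r$ in absolute value. Therefore
$$\Gamma_l:=\|D_l-Ab_l\|^2+\big(1-\|b_l\|^2\big)$$
is a sum of two nonnegative terms. Since $\|D_l\|=1$, Lemma A.1(1) gives $1-\langle D_l,Ab_l\rangle\ge(\Gamma_l-r\mu)/2$. Consequently,
$$|w_l|-w_l\langle D_l,\theta\rangle\ge|w_l|\big(\Gamma_l/2-r\mu/2-\gamma\big).$$
Substituting in (2) yields
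$$\mathbb E\,\ell_D(x,w)\ge kV_r+\frac{\mathbb E\|x-Dw-\lambda\theta\|^2}{2\lambda}+\frac12\mathbb E\sum_l|w_l|\Gamma_l-o(k), \tag{5}$$
with the second term omitted if $\lambda=0$. Together with (4), this proves (a).

**Step 3: the atoms in use.** From now on $(D,w)$ is $\delta$-optimal. By (4), the second and third terms on the right of (5) are $o(k)$. Since $\mathbb E\|\theta-Ag\|^2=o(k)$ and $x-\lambda Ag=Ay$, we obtain
$$\mathbb E\|Dw-Ay\|^2=o(k),\qquad \mathbb E\|x-Dw\|^2=\lambda^2\,\mathbb E\|g\|^2+o(k). \tag{6}$$
Both statements are trivial when $\lambda=0$. Subtracting the quadratic term from the loss and using (3) gives
$$\sqrt r\,\mathbb E\|w\|_1\le\mathbb E\|y\|_1+o(k). \tag{7}$$

Define the random set $F=\{l:\Gamma_l\le\varepsilon^2/4\}$. For $l\in F$ we have $\|b_l\|^2>1-1/r$, so $b_l$ has exactly $r$ nonzero entries. The pattern $v=\operatorname{sign}(b_l)/\sqrt r$ satisfies $\|v-b_l\|^2\le1-\|b_l\|^2$, and hence
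$$\|D_l-Av\|\le\|D_l-Ab_l\|+\sqrt{1+r\mu}\,\|v-b_l\|\le2\sqrt{\Gamma_l}\le\varepsilon .$$
Thus $l\in\mathcal M$, and $v_l=v$ is supported in $S$. Markov's inequality and Cauchy–Schwarz, applied to $\mathbb E\sum_l|w_l|\Gamma_l=o(k)$, give
$$\mathbb E\sum_{l\notin F}|w_l|+\mathbb E\sum_{l\in F}|w_l|\,\|D_l-Av_l\|=o(k). \tag{8}$$
This proves (b).

**Step 4: the codes.** Put $\tilde y=\sum_{l\in F}w_lv_l$ and $h=y-\tilde y$. The vector $h$ is supported in $S$, and $\mathbb E\|h\|_1=O(k)$. By (8), it suffices to show that $\mathbb E\|h\|_1\le\varepsilon k/2$. We will approximate $Ah$ using a short message and then apply Lemma 4.3.

The vector $e=Dw-A\tilde y$ is a combination $\sum_i\omega_iU_i$ of at most $2n$ deterministic unit vectors. These are the atoms and the normalized nonzero differences $D_l-Av_l$ for $l\in\mathcal M$. By (8), $\mathbb E\|\omega\|_1=o(k)$.

Fix $B\ge1$. Given $z$, round each $\omega_i$ independently and without bias to one of the two nearest multiples of $B$. The result $\hat\omega_i$ has conditional mean absolute value $|\omega_i|$ and conditional variance at most $B|\omega_i|$. So $\hat e=\sum_i\hat\omega_iU_i$ satisfies $\mathbb E\|\hat e-e\|^2=o(k)$.

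Next round each coordinate of $h$ toward zero to a multiple of $B$. Call the result $h''$, and let $h'=h-h''$, so that $\|h'\|_\infty\le B$. Define
$$\Phi=(\hat\omega/B,\ h''/B),\qquad u=\hat e-Ah''.$$
Then $\Phi$ is an integer vector with at most $2n+p\le3n$ entries, $\mathbb E\|\Phi\|_1=O(k/B)+o(k)$, and $u$ is a function of $\Phi$. Since $Ah'-u=(Ay-Dw)+(e-\hat e)$, (6) gives
$$\mathbb E\|Ah'-u\|^2=o(k).$$
Every vector $\sigma$ supported in $S$ with $\|\sigma\|_\infty\le1$ satisfies $\|A\sigma\|^2\le|S|+N_S$. In particular, $\mathbb E\|u\|^2=O(B^2k)$.

Take $\mathcal G$ and $Q$ from Lemma 4.3, and let $q_j=\Pr(z_j\ne0\mid\mathcal G)$. From $h_j'=\langle A_j,u\rangle+\langle A_j,Ah'-u\rangle-(Gh')_j$ we get
$$\sum_{j\in S\setminus Q}|h'_j|\le\sum_{j\in S\setminus Q}|\langle A_j,u\rangle|+\sqrt{|S|+N_S}\,\|Ah'-u\|+BN_S .$$
The last two terms have expectation $o(k)$ by Lemma A.1(4). Since $u$ and $Q$ are $\mathcal G$-measurable, the first has expectation
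$$\mathbb E\sum_{j\notin Q}q_j|\langle A_j,u\rangle|\le\sqrt k\,\Big(\rho^{1-\kappa/2}\|A\|^2\,\mathbb E\|u\|^2\Big)^{1/2}=O(B\alpha^{1/4}k)=o(k).$$

Let $Z=(Q\cap S)\cup\operatorname{supp}h''$. We have shown that $\mathbb E\|h_{Z^c}\|_1=o(k)$, and Lemma 4.3 gives $\mathbb E|Z|=O(k/B)+o(k)$. By Cauchy–Schwarz, $\mathbb E\|y_Z\|_1=O(k/\sqrt B)+o(k)$. Finally, the triangle inequality gives
$$\|\tilde y_Z\|_1\le\|\tilde y\|_1-\|y\|_1+\|y_Z\|_1+\|h_{Z^c}\|_1,$$
and $\mathbb E\|\tilde y\|_1\le\mathbb E\|y\|_1+o(k)$ by (7). Altogether, $\mathbb E\|h\|_1=O(k/\sqrt B)+o(k)$. Choosing $B$ large and then $\delta$ small proves (c). ∎

### B.1 Conditioning on a short message

*Proof of Lemma 4.3.* We may assume that $\mathbb E\|\Phi\|_1<\infty$. Put $\pi=\rho^{r+1}\le1/2$. Compare each coordinate of $\Phi$ with the law on $\mathbb Z$ proportional to $\pi^{|i|}$, whose normalizing constant is at most $1+4\pi$. Entropy is at most cross-entropy, so
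$$\operatorname{Ent}(\Phi)\le(r+1)L\,\mathbb E\|\Phi\|_1+4N\pi\le L\big((r+1)\mathbb E\|\Phi\|_1+12\delta k\big). \tag{9}$$

Reveal $\Phi$. As long as some unrevealed coordinate is nonzero with conditional probability above $\rho^{1-\kappa/2}$, given everything revealed so far, reveal the value of the first such coordinate. Let $Q$ be the set of revealed coordinates, and let $\mathcal G$ be the information available when the procedure stops. Only the bound on $\mathbb E|Q\cap S|$ remains to be proved.

Fix a value $\phi$ of $\Phi$. The procedure is then a decision tree on $z$, which we complete by querying the remaining coordinates in order. Under the prior law of $z$, its successive answers are i.i.d. The conditional law of $z$ given $\Phi=\phi$ has density at most $1/\Pr(\Phi=\phi)$ with respect to the prior. The Kullback–Leibler divergence between the two laws of the answers is therefore at most $\log(1/\Pr(\Phi=\phi))$.

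By the chain rule, this divergence is the expected sum of the nonnegative divergences of the successive answers, each conditioned on the earlier ones. Consider a query made before stopping, whose answer is nonzero with conditional probability $q>\rho^{1-\kappa/2}$. By data processing, it contributes at least
$$q\log\frac q\rho+(1-q)\log\frac{1-q}{1-\rho}\ \ge\ q\Big(\frac{\kappa L}2-1\Big)\ \ge\ \frac{\kappa L}4\,q .$$
The sum of these probabilities $q$ has the same expectation as $|Q\cap S|$. Averaging over $\phi$ gives $\frac{\kappa L}4\,\mathbb E|Q\cap S|\le\operatorname{Ent}(\Phi)$, and (9) finishes the proof. ∎

### B.2 Encoder gap without exceptions

*Proof of Lemma 4.2.* Set
$$a=\frac{4(r+2)}\gamma,\qquad \tau=\frac\kappa{2a},\qquad c_{lj}=\langle D_l,A_j\rangle,\qquad H_l=\{j:|c_{lj}|>\tau\}.$$
For small $\delta$, Lemma A.1(1) gives $|H_l|\le H:=\lceil2/\tau^2\rceil$. We record two integers for each atom.

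**Strong correlations.** If $|S\cap H_l|\le r$, let $T_l=0$. Otherwise let $T_l\in\{1,\dots,2^H\}$ be a label that identifies the set $S\cap H_l$. A union bound gives $\Pr(T_l\ne0)\le2^H\rho^{r+1}$, so $\mathbb ET_l\le4^H\rho^{r+1}$.

**Weak correlations.** Let $Y_l=\sum_{j\notin H_l}c_{lj}(\xi_j-\mathbb E\xi_j)$, and let $K_l$ be the integer nearest to $2Y_l/\gamma$. Put $t=aL$, so that $e^{t\tau}=\alpha^{-1/2}$. Every bounded variable $X$ satisfies
$$\log\mathbb Ee^{X-\mathbb EX}\le\mathbb E(e^X-1-X)\le\tfrac12\mathbb E\big[X^2e^{|X|}\big].$$
Applying this to the independent summands gives, for small $\delta$,
$$\log\mathbb Ee^{\pm tY_l}\le\tfrac12t^2e^{t\tau}\rho\sum_jc_{lj}^2\le\tfrac12a^2L^2\sqrt\alpha\le L .$$
For $i\ge1$, the event $|K_l|\ge i$ implies $|Y_l|\ge i\gamma/4$. Its probability is therefore at most $2\rho^{(r+2)i-1}\le2\rho^{(r+1)i}$. Summing over $i$ gives $\mathbb E|K_l|\le4\rho^{r+1}$.

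**The vector $\theta$.** The message $\Phi=(T_l,K_l)_{l\le n}$ satisfies $\mathbb E\|\Phi\|_1\le(4^H+4)\delta k$. Lemma 4.3 provides $\mathcal G$ and $Q$ with $\mathbb E|Q\cap S|=o(k)$. Define
$$\bar\xi=\mathbb E[\xi\mid\mathcal G],\qquad\theta=A(\xi-\bar\xi).$$
On $Q$ we have $\bar\xi_j=\xi_j$. Off $Q$ we have $|\bar\xi_j|\le q_j\le\rho^{1-\kappa/2}$, where $q_j=\Pr(z_j\ne0\mid\mathcal G)$.

**Correlations with the atoms.** Let $J_l=(S\cap H_l)\setminus Q$. If $T_l=0$, then $|J_l|\le r$. If $T_l\ne0$, each member of $S\cap H_l$ has $q_j=1$ and so belongs to $Q$, which makes $J_l$ empty. In both cases,
$$\langle D_l,\theta\rangle-\sum_{j\in J_l}c_{lj}\xi_j=\big(Y_l-\mathbb E[Y_l\mid\mathcal G]\big)-\sum_{j\in H_l\setminus Q}c_{lj}\bar\xi_j .$$
The integer $K_l$ confines $Y_l$ to a $\mathcal G$-measurable interval of length $\gamma/2$, so the first term is at most $\gamma/2$ in absolute value. The second is at most $H\rho^{1-\kappa/2}\le\gamma/2$ for small $\delta$.

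**Distance to $A\xi$.** Let $\xi'$ be the restriction of $\bar\xi$ to the complement of $Q$. Then
$$\mathbb E\|A\xi'\|^2\le\|A\|^2\rho^{1-\kappa/2}\,\mathbb E\sum_jq_j\le\sqrt\alpha\,k .$$
Since $A\bar\xi$ is a conditional expectation of $A\xi$, parts 2 and 3 of Lemma A.1 give
$$\begin{aligned}\mathbb E\|\theta-A\xi\|^2=\mathbb E\langle A\bar\xi,A\xi\rangle&=\mathbb E\sum_{j\in Q\cap S}\xi_j\langle A_j,A\xi\rangle+\mathbb E\langle A\xi',A\xi\rangle\\&\le\big(6k\,\mathbb E|Q\cap S|\big)^{1/2}+\big(2\sqrt\alpha\,k^2\big)^{1/2}.\end{aligned}$$
The right side is $o(k)$, and so is at most $\gamma k$ for small $\delta$. ∎

## C Recovery Threshold

*Proof of Theorem 5.1(a).* Apply Theorem 4.1 with $r=1$. Call feature $j$ *well used* if the atoms within $\varepsilon$ of it have total usage at least $\rho\bar y/2$. Since $\mathbb E|y_1(z_j)|=\rho\bar y$, every other feature contributes at least $\rho\bar y/2$ to the error in Theorem 4.1(c). There are thus at most $2\varepsilon p/\bar y$ of them. An atom within $\varepsilon$ of a well-used feature is popular, so by maximality that feature is within $7\varepsilon$ of a kept atom.

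At most one kept atom lies within $3\varepsilon$ of any given feature. Consider the kept atoms that are farther than $3\varepsilon$ from all features. Their neighborhoods of radius $2\varepsilon$ are disjoint, contain no atom of $\mathcal M$, and each have usage at least $\rho\bar y/2$. By Theorem 4.1(b), there are at most $2\varepsilon p/\bar y$ of them. ∎

*Proof of Theorem 5.1(b).* For $\lambda>0$, we have $V_2=\mathbb E\min_u[(\zeta-u)^2/(2\lambda)+|u|/\sqrt2]$. Substituting $u=y_1(\zeta)$ gives $V_1-V_2\ge(1-2^{-1/2})\bar y>0$. The same inequality holds directly for $\lambda=0$. By (4) with order two, a $\delta$-optimal pair satisfies
$$\mathbb E\|w\|_1\le\mathbb E\,\ell_D(x,w)\le kV_2+o(k)\le kV_1 .$$

Since $n\le k\rho^{-r}\le\delta k\rho^{-(r+1)}$, Lemma 4.2 applies with order $r$ and $\xi=g_1(z)$. An atom within $c$ of a feature has $|\langle D_l,\theta\rangle|\le1+rc+o(1)$. Every other atom has $|\langle D_l,\theta\rangle|\le r+o(1)$. Let $W$ be the total usage of these other atoms. As in Step 2 of Appendix B, identity (2) gives
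$$kV_2+o(k)\ge\mathbb E\,\ell_D(x,w)\ge kV_1-rc\,kV_1-rW-o(k).$$
With $c=(V_1-V_2)/(2r(V_1+1))$, this yields $W\ge2ck-o(k)\ge ck$ for small $\delta$. ∎

*Proof of Proposition 5.2.* We prove the claim with $O(\beta)$ in place of $\beta$, which suffices after rescaling. The constants here depend only on $\lambda$ and the law of $\zeta$. Lasso duality gives
$$f_D(x):=\min_w\ell_D(x,w)=\max\Big\{\langle\theta,x\rangle-\frac\lambda2\|\theta\|^2:\ \|D^T\theta\|_\infty\le1\Big\}.$$
The maximizer is the residual divided by $\lambda$, and its norm is at most $\|x\|/\lambda$. Hence, for $\|\Delta\|\le\nu$,
$$0\le f_D(x)\le\frac{\|x\|^2}{2\lambda},\qquad|f_D(x+\Delta)-f_D(x)|\le\frac{\nu(\|x\|+\nu)}\lambda. \tag{10}$$
Suppose that corresponding atoms of $D$ and $D'$ differ by at most $\eta$. Dividing the maximizer for $D$ by $1+\eta\|x\|/\lambda$ makes it feasible for $D'$. By concavity of the dual objective and symmetry,
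$$|f_D(x)-f_{D'}(x)|\le\frac{\eta\|x\|^3}{2\lambda^2}. \tag{11}$$

Call a signal large if $\|x\|^2>k/\beta^2$. By Lemma A.1(5), large signals contribute $O(\beta^2k)$ to $\mathbb E\|x\|^2$. By Markov's inequality, with probability at least $1-\beta$ they contribute $O(\beta k)$ to the empirical mean of $\|x\|^2$. By (10), the same bounds hold for their contributions to the risks, uniformly in $D$.

For the remaining signals, cover $\mathcal D_n$ at atomwise radius $\eta=\beta^4/\sqrt k$, using at most $(3/\eta)^{dn}$ dictionaries. By (11), passing to the cover changes each loss by $O(\beta k)$. For a fixed dictionary, Hoeffding's inequality shows that the truncated empirical risk deviates from its mean by more than $\beta k$ with probability at most $2\exp(-8\lambda^2\beta^6m)$. For $C$ large, the union bound over the cover is at most $\beta$.

If $\nu\le\beta^2\sqrt k$, then by (10) the adversary changes the empirical risk by $O(\beta k)$. The perturbed empirical risk is therefore uniformly within $O(\beta k)$ of $R$, and $R(\widehat D)\le R_n^*+O(\beta k)$.

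Finally, the code $w=\varphi_{\widehat D}(x+\Delta)$ satisfies $\|x+\Delta-\widehat Dw\|\le\|x\|+\nu$. Expanding the square and using (10) gives
$$\ell_{\widehat D}(x,w)\le f_{\widehat D}(x)+O\big(\nu(\|x\|+\nu)\big).$$
Taking expectations shows that the pair is $O(\beta)$-optimal. ∎
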